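# Exact quantization of multistage stochastic linear problems with independent costs: from fixed dimension to fixed rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Forcier, Gaubert and Leclère proved that multistage stochastic linear problems with random costs and finitely supported constraints have an exact finite scenario tree. They derived polynomial complexity when the horizon and the recourse dimensions are fixed. We replace fixed dimension by fixed rank of the constraint matrices, when the cost coefficients are independent and have piecewise polynomial laws. The numbers of variables, constraints and random coefficients are then arbitrary at every stage. For a fixed horizon, stagewise independent data, a deterministic first stage and recourse problems that are bounded below, we compute an exact scenario tree and the exact optimal value in polynomial time. The result extends to blocks of bounded size with a common random factor of bounded dimension and, in pseudo-polynomial time, to capacitated problems with integer data. We also show that the rank condition is sharp. For a minor-closed class of recourse matrices in standard form, the two-stage problem with such independent costs is polynomial if the connected components have bounded rank, and ♯P-hard otherwise.

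## 1. Introduction

### 1.1. Multistage stochastic linear problems

A multistage stochastic linear problem (MSLP) with horizon $T\ge2$ has the form

$$
\begin{aligned}
\min\quad& c_1^\top x_1+\mathbb E\Big[\sum_{t=2}^T \mathbf c_t^\top \mathbf x_t\Big]\\
\text{s.t.}\quad& A_1x_1\le b_1,\\
&\mathbf A_t\mathbf x_t+\mathbf B_t\mathbf x_{t-1}\le \mathbf b_t,\qquad \mathbf x_t\in\mathbb R_+^{n_t}\qquad(2\le t\le T),
\end{aligned}\tag{1}
$$

where $\mathbf x_t$ depends only on the data observed up to stage $t$. The first stage is deterministic, and the data of different stages are independent. Free variables can be written as differences of nonnegative ones. The expected cost-to-go functions are $V_{T+1}=0$ and

$$
V_t(x)=\mathbb E\,Q_t(x),\qquad Q_t(x)=\inf\{\mathbf c_t^\top y+V_{t+1}(y)\mid \mathbf A_ty+\mathbf B_tx\le\mathbf b_t,\ y\ge0\}.
$$

Stage problems may be infeasible, but we assume throughout that they are bounded below:

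**(A)** For every $t\ge2$ and every incoming state $x$, we have $Q_t(x)>-\infty$ almost surely.

### 1.2. The quantization problem

An *exact quantization* replaces the law of each stage by a finitely supported law without changing any of the functions $V_t$. Forcier, Gaubert and Leclère [7, 8] constructed one for general cost laws and finitely supported constraints, by taking conditional means on a common refinement of normal fans. Their complexity theorem [7] gives polynomial time when $T$, the dimensions $n_2,\dots,n_T$ and the numbers of constraint scenarios are fixed, provided the required integrals of the costs are computable.

The following example shows why their construction needs small dimensions.

**Running example.** Let $\mathbf c_1,\dots,\mathbf c_N$ be independent and uniform on $[0,1]$, and let

$$
V(x)=\mathbb E\min\Big\{\sum_j\mathbf c_jy_j\ \Big|\ \sum_jy_j=x,\ y\in[0,1]^N\Big\}.\tag{2}
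$$

Any exact quantization by conditional means has at least $N!$ scenarios (Proposition 5.1). Yet the single cost vector $(j/(N+1))_{j\le N}$, which lists the expected order statistics, gives the same function $V$.

We show that small exact quantizations exist, and can be computed, for a large class of high-dimensional problems.

### 1.3. Contribution

An *arrangement* in $\mathbb R^p$ is a finite set of rational affine functions. Its *cells* are the nonempty sets obtained by prescribing a sign in $\{-,0,+\}$ for each function. A function is *piecewise polynomial*, *affine* or *constant* if it has that form, with rational coefficients, on every cell of an arrangement. For bounded $p$, we encode it by the arrangement and a dense list of coefficients for each cell.

A law is *elementary* if it is a finite rational mixture of rational affine images of piecewise polynomial densities on a unit cube. Finitely supported laws and uniform laws on polytopes, with rational data, are elementary.

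Complexity refers to deterministic Turing machines, and $L$ is the input length. Degrees of polynomial bounds may depend on the fixed parameters.

**Theorem 1.1 (Fixed rank).** *Fix $T$ and $r$. Consider problems (1) with rational data that satisfy (A) and the following conditions:*

- *the matrices are deterministic, with $\operatorname{rank}A_t\le r$ for $t\ge2$ and $\operatorname{rank}B_t\le r$ for $t\ge3$;*
- *each $\mathbf b_t$ has an explicitly listed finite support;*
- *the entries of $\mathbf c_t$ have one-dimensional elementary laws, and are independent of each other and of $\mathbf b_t$.*

*In time polynomial in $L$, one can either detect infeasibility or compute an exact quantization and the exact optimal value. If this value is finite, one also obtains an optimal first-stage decision.*

Sign constraints do not count towards the rank. The theorem therefore covers problems in standard form with a fixed number of equations and any number of variables per stage.

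We deduce it from a statement that also allows correlated costs, capacities and random columns. Put $z_1=x_1$. For $t\ge2$, split the decision into blocks $y_1,\dots,y_{N_t}$ that interact through an aggregate $z_t$, and replace the stage problem by

$$
Q_t(z_{t-1})=\inf\left\{\sum_{j=1}^{N_t}\mathbf c_{tj}^\top y_j+V_{t+1}(z_t)\ \middle|\
\begin{array}{l}
z_t=\sum_j\mathbf W_{tj}y_j,\quad y_j\in\mathbf Y_{tj},\\
\mathbf A_tz_t+\mathbf B_tz_{t-1}\le\mathbf b_t
\end{array}\right\}.\tag{3}
$$

**Definition 1.2.** Such a problem has *width $k$* if the following hold for every $t\ge2$.

1. The aggregate $z_t$ lies in $\mathbb R^k$, and each $\mathbf Y_{tj}$ is a nonempty rational polyhedron in $\mathbb R_+^k$.
2. The data are functions of a *seed* $\mathbf u_t=(\mathbf u_{t0},\dots,\mathbf u_{tN_t})$, with $\mathbf u_{tj}\in[0,1]^k$. The common seed $\mathbf u_{t0}$ has density $\rho_{t0}$. Given $\mathbf u_{t0}$, the other seeds are independent, with densities $\rho_{tj}(u_{t0},\cdot)$. The functions $\rho_{t0}(u_{t0})$ and $\rho_{tj}(u_{t0},u_{tj})$ are nonnegative and piecewise polynomial.
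3. The triple $(\mathbf A_t,\mathbf B_t,\mathbf b_t)$ is a piecewise constant function of $u_{t0}$. As functions of $(u_{t0},u_{tj})$, the pair $(\mathbf W_{tj},\mathbf Y_{tj})$ is piecewise constant and $\mathbf c_{tj}$ is piecewise affine.

Smaller dimensions are padded to $k$. There is no bound on $n_1$, on the number of blocks, or on the number of inequalities. The constraints may have exponentially many realizations.

Let $S_{tj}$ be the set of vectors $Wv$, where $(W,Y)$ is a value of $(\mathbf W_{tj},\mathbf Y_{tj})$ and $v$ is a vertex of $Y$. Define

$$
M=\max_{t\ge2}\,|S_{t1}+\dots+S_{tN_t}|.
$$

If all the $\mathbf Y_{tj}$ are cones, then $M=1$. If the vectors $Wv$ are integral with entries bounded by $\Delta$ in absolute value, then $M\le\max_t(2N_t\Delta+1)^k$.

**Theorem 1.3 (Fixed width).** *Fix $T$ and $k$. Given a problem of width $k$ satisfying (A), one can, in time polynomial in $L+M$, either detect infeasibility or compute:*

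1. *an exact quantization with rational scenarios and probabilities, hence an equivalent scenario tree of size polynomial in $L+M$;*
2. *linear inequality descriptions of the epigraphs of $V_3,\dots,V_T$;*
3. *the exact optimal value and, if it is finite, an optimal first-stage decision.*

For elementary conditional cost laws, the fixed-dimension setting of [7] is the case of **one block per stage**: take $Y=\mathbb R_+^{2n_t}$ and $W=(\mathrm{Id},-\mathrm{Id})$, and let the common seed select the constraint scenario. Theorem 1.3 allows any number of blocks. Gaussian and exponential costs are treated, for bounded decisions and in time polynomial in $\log(1/\varepsilon)$, in Corollary 4.4.

Section 5 proves the dichotomy stated in the abstract. It also shows that the fixed horizon is necessary for exact output, and that the dependence on $M$ cannot be removed unless $\mathrm{FP}=\sharp\mathrm P$.

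### 1.4. Comparison with earlier results

Two-stage problems are ♯P-hard [10], by a reduction related to the hardness of computing volumes [5]. Buchheim [1, Theorem 9] proves strong ♯P-hardness with a single recourse equation, when the costs are affine functions of many uniform variables. Some restriction on the dependence between costs is therefore necessary in Theorem 1.1.

The closest positive results are [7, 8], which fix the recourse dimensions, and [1, Theorem 12]. The latter treats two stages and fixes both the number of recourse equations and the dimension of the random vector. We fix neither the recourse dimension nor the dimension of the random vector. Buchheim also allows continuous right-hand sides, and Proposition 4.3 extends the evaluation result behind his theorem. We do not cover the arbitrary laws of the existence theorem of [7, 8], or laws given only by an integration oracle. The methods of [9, 13, 14] handle long horizons but compute approximate solutions.

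Several ingredients of the proof are classical. We use lexicographic perturbation [2] and decomposition by optimal bases [18]. Conditioning on a basis to exploit independent costs appears in [6, 3]. Jørgensen, Löffler and Phillips [11] use this idea to compute exactly the distribution of an LP-type problem of bounded combinatorial dimension with independent, finitely supported inputs. Reducing a support one coordinate at a time is the method of Koller and Megiddo [12]; see also the recombination method of [15].

Our work consists in finding polynomially many computable moments that determine a whole cost-to-go function, even when there are exponentially many bases. We then match these moments exactly, for continuous laws, with scenarios of polynomial bit length. Sections 2, 3 and 4 respectively identify, compute and match the moments.

## 2. Reduction to polynomially many moments

For a face $F$ of a polyhedron, $\operatorname{lin}F$ is the linear space parallel to its affine hull $\operatorname{aff}F$. A subscript $I$ selects rows. "For small $\tau$" means for all sufficiently small $\tau>0$.

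### 2.1. Selecting one optimal basis

Let $Y\subseteq\mathbb R_+^n$ be a nonempty polyhedron, let $A\in\mathbb R^{q\times n}$, and consider

$$
\inf\{c^\top y\mid Ay\le h,\ y\in Y\}.\tag{4}
$$

A *basis* is a pair $(I,F)$, where $I\subseteq\{1,\dots,q\}$ and $F$ is a nonempty face of $Y$, such that $A_I:\operatorname{lin}F\to\mathbb R^I$ is bijective. It determines:

- the unique point $y(h)\in\operatorname{aff}F$ with $A_Iy(h)=h_I$;
- the unique vector $\mu(c)\in\mathbb R^q$, supported on $I$, with $c+A^\top\mu(c)\perp\operatorname{lin}F$.

The first map is affine and the second is linear. Put $h^\tau=h+(\tau,\dots,\tau^q)$ and $c^\tau=c+(\tau,\dots,\tau^n)$. The basis is *selected* if, for small $\tau$,

$$
y(h^\tau)\in F,\qquad Ay(h^\tau)\le h^\tau,\tag{5}
$$

$$
\mu(c^\tau)\ge0,\qquad F\subseteq\operatorname*{argmin}_{y\in Y}\ \big(c^\tau+A^\top\mu(c^\tau)\big)^\top y.\tag{6}
$$

**Lemma 2.1.** *If (4) is finite, exactly one basis is selected, and its point $y(h)$ is optimal. Otherwise no basis is selected.*

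*Proof.* If a basis is selected, letting $\tau\to0$ shows that $y(h)$ and $\mu(c)$ satisfy the optimality conditions of (4). So (4) is finite and $y(h)$ is optimal.

Conversely, suppose that (4) is finite. The problem with data $(h^\tau,c^\tau)$ is feasible because $h^\tau\ge h$. It is bounded because its recession cone is unchanged and lies in $\mathbb R_+^n$, while $c^\tau\ge c$.

Each of the curves $h^\tau$ and $c^\tau$ meets any hyperplane finitely often. Hence, for small $\tau$ and every pair $(I,F)$:

- (i) if $h_I^\tau\in A_I\operatorname{aff}F$, then $A_I\operatorname{lin}F=\mathbb R^I$;
- (ii) if $c^\tau\perp\operatorname{lin}F\cap\ker A_I$, then $\operatorname{lin}F\cap\ker A_I=\{0\}$.

Fix such a $\tau$ and let $y$ be optimal for the perturbed problem. Let $I$ be its set of tight rows, and let $F$ be the face containing $y$ in its relative interior. We can move $y$ in both directions along $\operatorname{lin}F\cap\ker A_I$, so $c^\tau$ is orthogonal to this space. By (i) and (ii), $(I,F)$ is a basis, and $y=y(h^\tau)$. The optimal set is thus finite and convex, so it is $\{y\}$.

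By duality, there is $\mu\ge0$ supported on $I$ such that $y$ minimizes $c^\tau+A^\top\mu$ over $Y$. This linear form is constant on $F$, so $\mu=\mu(c^\tau)$. Thus (5) and (6) hold at $\tau$.

If a basis $(I',F')$ also satisfies them at $\tau$, its point is optimal and equals $y$. Then $I'\subseteq I$ and $F\subseteq F'$. Since $|I|=\dim F\le\dim F'=|I'|$, the two bases coincide.

Finally, (5) and (6) are finite systems of polynomial inequalities in $\tau$. Their truth values are therefore constant for small $\tau$. ∎

### 2.2. Grouping the bases

Until the end of Section 4.1, we study one stage of fixed width $k$ and drop the index $t$:

$$
Q(h,u)=\inf\Big\{\sum_{j=1}^Nc_j^\top y_j\ \Big|\ G_\omega\sum_{j=1}^NW_jy_j\le h,\ y_j\in Y_j\Big\}.\tag{7}
$$

Here $\omega=\omega(u_0)$ is a piecewise constant label and $G_\omega\in\mathbb Q^{q\times k}$. The block data and the density $\rho=\rho_0\prod_j\rho_j$ are as in Definition 1.2. "Polynomial" means polynomial in $M$ and in the length of these data.

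A sum of some of the sets $S_j$ has at most $M$ elements, since it has a translate inside $S_1+\dots+S_N$. Any such sum can be listed in polynomial time.

Apply Lemma 2.1 with $Y=\prod_jY_j$ and $A=G_\omega(W_1,\dots,W_N)$. A face of $Y$ is a product $\prod_jF_j$. In a basis, at most $k$ factors have positive dimension, because $\operatorname{rank}A\le k$. We record these factors separately.

**Definition 2.2.** A *core* is a tuple $\beta=(\omega,I,J,(W_j,Y_j,F_j)_{j\in J})$. Here $J\subseteq\{1,\dots,N\}$, each $(W_j,Y_j)$ is a possible value of the data of block $j$, and $F_j$ is a face of $Y_j$ of positive dimension. We require the map

$$
(y_j)_{j\in J}\longmapsto (G_\omega)_I\sum_{j\in J}W_jy_j\tag{8}
$$

to be a bijection from $\prod_{j\in J}\operatorname{lin}F_j$ onto $\mathbb R^I$.

We have $|J|\le|I|\le k$, and the case $I=J=\emptyset$ is allowed. Polyhedra in $\mathbb R^k$ have polynomially many faces, so all cores can be listed in polynomial time. Fix a core and write $u_\beta=(u_0,(u_j)_{j\in J})$.

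**Primal conditions.** Let $y_\beta(h)$ be the point of $\prod_{j\in J}\operatorname{aff}F_j$ that (8) sends to $h_I$. Set $\pi_\beta(h)=1$ if, for small $\tau$,

$$
y_\beta(h^\tau)\in\prod_{j\in J}F_j,\qquad G_\omega\sum_{j\in J}W_jy_{\beta,j}(h^\tau)\le h^\tau.
$$

Otherwise set $\pi_\beta(h)=0$.

**Dual conditions.** Let $c_j^\tau$ be block $j$ of $c^\tau$. Let $\mu^\tau$ be the unique vector supported on $I$ for which the reduced costs

$$
\bar c_j^\tau=c_j^\tau+W_j^\top G_\omega^\top\mu^\tau
$$

are orthogonal to $\operatorname{lin}F_j$ for all $j\in J$. It depends on the seed only through $u_\beta$. For $j\notin J$, define $\bar c_j^\tau$ by the same formula, with $W_j=W_j(u_0,u_j)$.

Let $\chi_\beta(u_\beta)$ be the indicator that both of the following hold:

- the label and the data $(W_j,Y_j)_{j\in J}$ are those recorded in $\beta$;
- for small $\tau$, we have $\mu^\tau\ge0$ and every point of $F_j$ minimizes $\bar c_j^\tau$ over $Y_j$, for all $j\in J$.

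**The remaining blocks.** Each block outside $J$ sits at a vertex. We track the total contribution of these vertices with a generating function. Introduce symbols $X^s$, for $s\in\mathbb Q^k$, and $\delta$, subject to $X^sX^{s'}=X^{s+s'}$ and $\delta^2=0$. For $j\notin J$, put

$$
\varphi_{\beta j}(u_\beta,u_j)=\sum_v(1+\delta\,c_j^\top v)\,X^{W_jv},
$$

where $v$ runs over the vertices of $Y_j$ that minimize $\bar c_j^\tau$ over $Y_j$ for small $\tau$. Define real functions $e_{\beta s}$ and $f_{\beta s}$, for $s\in\sum_{j\notin J}S_j$, by

$$
\chi_\beta\prod_{j\notin J}\varphi_{\beta j}=\sum_s\big(e_{\beta s}(u)+\delta f_{\beta s}(u)\big)X^s.\tag{9}
$$

Let $Q^{\rm fin}$ equal $Q$ where $Q$ is finite, and $0$ elsewhere. Write $c_J=(c_j)_{j\in J}$.

**Proposition 2.3 (Core expansion).** *For all $h$ and $u$,*

$$
\mathbf 1_{\{Q(h,u)\text{ finite}\}}=\sum_{\beta,s}\pi_\beta(h-G_\omega s)\,e_{\beta s}(u),\tag{10}
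$$

$$
Q^{\rm fin}(h,u)=\sum_{\beta,s}\pi_\beta(h-G_\omega s)\Big(y_\beta(h-G_\omega s)^\top c_J(u)\,e_{\beta s}(u)+f_{\beta s}(u)\Big),\tag{11}
$$

*where $\omega$ and $J$ are those of $\beta$.*

*Proof.* A basis of (7) is specified uniquely by a core that agrees with the data at $u$, together with a vertex $v_j$ of $Y_j$ for each $j\notin J$. Put $s=\sum_{j\notin J}W_jv_j$.

The point of this basis has components $y_\beta(h-G_\omega s)$ on $J$ and $v_j$ elsewhere. Condition (5) is therefore $\pi_\beta(h-G_\omega s)=1$. Condition (6) separates over the blocks. It says that $\chi_\beta=1$ and that each $v_j$ occurs in $\varphi_{\beta j}$.

Expanding (9), we see that $e_{\beta s}$ counts the bases with core $\beta$ and sum $s$ that satisfy (6). Likewise, $f_{\beta s}$ is the sum of $\sum_{j\notin J}c_j^\top v_j$ over these bases. The right side of (10) thus counts the selected bases, and that of (11) adds their objective values. Lemma 2.1 concludes the proof. ∎

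Collect the functions

$$
\Phi(u)=\big(1,\ (e_{\beta s},\ c_Je_{\beta s},\ f_{\beta s})_{\beta,s}\big)\in\mathbb R^d.
$$

The dimension $d$ is polynomial, and $\Phi$ is bounded on the cube of seeds.

**Corollary 2.4.** *Let $\check{\mathbf u}$ be a finitely supported seed with $\mathbb E\Phi(\check{\mathbf u})=\mathbb E\Phi(\mathbf u)$. Consider right-hand sides of the form $h=h_{\omega(u_0)}$.*

1. *For every family $(h_\omega)$, the probability that $Q$ is finite is the same under both laws.*
2. *If this probability is one for some family, then $\mathbb EQ\in\mathbb R\cup\{+\infty\}$ is the same under both laws for every family.*

*Proof.* The terms indexed by $\beta$ vanish unless its label is $\omega(u_0)$. We may therefore replace $h$ by $h_\omega$ in each term of (10) and (11). Both expressions become linear forms in $\Phi(u)$, with coefficients independent of $u$. This proves the first claim and the equality of the expectations of $Q^{\rm fin}$.

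If $Q(h,u)$ is finite for one $h$, there is no recession direction of negative cost, so $Q(\cdot,u)$ never equals $-\infty$. Under the hypothesis of the second claim, this holds almost surely under both laws. Then $\mathbb EQ$ equals $\mathbb EQ^{\rm fin}$ when $Q$ is almost surely finite, and $+\infty$ otherwise. ∎

## 3. Computing the moments

In bounded dimension, an arrangement has polynomially many cells. They can be listed in polynomial time by inserting the functions one at a time and using linear programming.

**Lemma 3.1.** *The functions $\pi_\beta$, $\chi_\beta$ and $\varphi_{\beta j}$ can be constructed in polynomial time. The first is the indicator of a system of weak and strict affine inequalities. The others are piecewise affine in at most $k(k+2)$ variables.*

*Proof.* For $\chi_\beta$ and $\varphi_{\beta j}$, work on a cell of the union of the relevant input arrangements. There the constraints are constant and the costs are affine. Minimality over $Y_j$ is tested against its vertices and extreme rays, which can be listed in polynomial time.

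Each condition defining the three functions is then a conjunction of polynomially many statements of the form "$\alpha+p(\tau)\ge0$ for small $\tau$". Here $\alpha$ is affine in the argument, and $p$ is a known polynomial with $p(0)=0$. Such a statement means $\alpha>0$ if the lowest nonzero coefficient of $p$ is negative, and $\alpha\ge0$ otherwise. ∎

**Lemma 3.2 (Integrating one variable).** *Let $f(x,w)$ be piecewise polynomial of degree at most $D$ on an arrangement $\mathcal H$ in $\mathbb R^p\times\mathbb R$. Then $\int_0^1f(x,w)\,dw$ is piecewise polynomial of degree at most $D+1$ on an arrangement computable from $\mathcal H$ in polynomial time, for arbitrary $p$. If $p$ is bounded, the integral itself is computable in polynomial time.*

*Proof.* Scale each function of $\mathcal H$ that involves $w$ to the form $w-\alpha(x)$, and call $\alpha$ a *root function*. Add the root functions $0$ and $1$. Take the arrangement formed by all differences of root functions and by the members of $\mathcal H$ that do not involve $w$.

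On each of its cells, the weak order of the roots is constant. The open strip between two consecutive distinct roots lies in one cell of $\mathcal H$. The integral is thus a sum of integrals of polynomials between affine limits. For bounded $p$, these can be expanded on every cell in polynomial time. ∎

Call a *star function* any product

$$
g(u)=\chi(u_0,u_J)\prod_{j\notin J}\varphi_j(u_0,u_J,u_j),\qquad |J|\le k,
$$

given by its piecewise polynomial factors. Here $\chi$ is real valued, and $\varphi_j$ takes values in the span of the symbols $X^s$ and $\delta X^s$ with $s\in S_j$.

List the scalar coordinates of $u$ as $w_1,\dots,w_P$, where $P=k(N+1)$. For $0\le\ell\le P$, define

$$
g_\ell(w_1,\dots,w_\ell)=\int_{[0,1]^{P-\ell}}g\,dw_{\ell+1}\cdots dw_P.
$$

**Proposition 3.3.** *Let $g$ be a star function of polynomial length. In polynomial time, one can compute an arrangement in $\mathbb R^\ell$ and a polynomially bounded integer $D$ such that $g_\ell$ is polynomial of degree at most $D$ on each cell. One can evaluate $g_\ell$ at a rational point in time that is also polynomial in the length of this point.*

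This arrangement may have exponentially many cells. We never list them.

*Proof.* For $j\notin J$, the coordinates of $u_j$ occur only in $\varphi_j$. Integrate those of index greater than $\ell$ inside this factor, by at most $k$ applications of Lemma 3.2 in bounded dimension.

The product of the resulting factors is piecewise polynomial on the union of their arrangements. Its degree is at most the sum of their degrees. At most $k(k+1)$ variables remain to be integrated, all belonging to $(u_0,u_J)$. A bounded number of applications of the first part of Lemma 3.2 gives the arrangement and the degree bound.

To evaluate $g_\ell$, substitute the given point in the factors. They become functions of at most $k(k+1)$ common variables, so the union of their arrangements has polynomially many cells. On each cell, multiply the factors one after another.

Each partial product has at most $M$ exponents $s$, and has polynomial degree in a bounded number of variables. It therefore has polynomially many coefficients. To bound their length, clear denominators in each factor and note that the sum of the absolute values of the coefficients is submultiplicative. The product is thus computed in polynomial time, and Lemma 3.2 integrates the remaining variables. ∎

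Every coordinate of $\rho\Phi$ is a coefficient of a star function of polynomial length. Indeed, in (9), multiply $\varphi_{\beta j}$ by $\rho_j$, and multiply $\chi_\beta$ by $\rho_0\prod_{j\in J}\rho_j$ and, if needed, by an entry of $c_J$. For the first coordinate, use $\rho_0\prod_j(\rho_jX^{s_j})$ with any fixed $s_j\in S_j$. Taking $\ell=0$ computes $\mathbb E\Phi(\mathbf u)$ exactly.

**Running example.** In (2), take the core with $J=\{j\}$ and tight row $-\sum_iy_i\le-x$. For $c_i\ne c_j$, block $i$ sits at $1$ exactly when $c_i<c_j$. Integrating the blocks $i\ne j$ in (9) gives

$$
\big(1-c_j+(c_j+\delta c_j^2/2)X\big)^{N-1}.
$$

This polynomial accounts for $2^{N-1}$ bases, and only a one-dimensional integral remains.

## 4. Exact quantization in polynomial time

### 4.1. One stage

We need a quadrature with nonnegative weights and simple rational nodes. The next lemma is a weak form of a result of Wilson [19].

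**Lemma 4.1.** *Let $D\ge1$ and $K=16D^4$. There are weights $\lambda_i\ge0$ such that $\int_0^1p=\sum_{i=1}^{K-1}\lambda_i\,p(i/K)$ for every polynomial $p$ of degree at most $D$.*

*Proof.* By Farkas' lemma, it suffices to show that $\int_0^1p\ge0$ whenever $p\ne0$ is nonnegative at the nodes. Normalize so that $\max_{[0,1]}|p|=1$. Markov's inequality for polynomials gives $|p'|\le2D^2$ on $[0,1]$.

Every point of $[0,1]$ is within $1/K$ of a node, so $p\ge-1/(8D^2)$. Hence $p$ attains the value $1$, and $p\ge1/2$ on an interval of length $1/(4D^2)$. It follows that $\int_0^1p\ge1/(8D^2)-1/(8D^2)=0$. ∎

**Theorem 4.2 (Matching the moments).** *For the stage (7) of fixed width, one can compute in polynomial time a seed $\check{\mathbf u}$ with at most $d$ rational values and rational probabilities such that $\mathbb E\Phi(\check{\mathbf u})=\mathbb E\Phi(\mathbf u)$.*

*Proof.* Put $\Psi_\ell=(\rho\Phi)_\ell$, so that $\Psi_0=\mathbb E\Phi(\mathbf u)$. Apply Proposition 3.3 to all coordinates. We obtain arrangements $\mathcal H_\ell$ and a common bound $D\ge1$ such that $\Psi_\ell$ is piecewise polynomial of degree at most $D$ on $\mathcal H_\ell$.

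Let $K=16D^4$. Let $\Lambda$ be the product of the denominators of all coefficients of the root functions of $\mathcal H_\ell$ with respect to $w_\ell$, for $1\le\ell\le P$. This integer has polynomial length.

We construct sets

$$
Z_\ell\subseteq[0,1]^\ell\cap(K\Lambda)^{-\ell}\mathbb Z^\ell,\qquad |Z_\ell|\le d,\tag{12}
$$

and weights $\nu_\ell\ge0$ such that

$$
\sum_{a\in Z_\ell}\nu_\ell(a)\Psi_\ell(a)=\Psi_0.\tag{13}
$$

For $\ell=0$, take the empty tuple with weight one.

Suppose that $Z_\ell$ is known. For each $a\in Z_\ell$, cut $[0,1]$ at the values at $a$ of the root functions of $\mathcal H_{\ell+1}$. In each resulting interval, take the $K-1$ equally spaced interior nodes $w$. Let $Z'$ be the set of all pairs $(a,w)$ so obtained. It has polynomial cardinality. The cut points lie in $\Lambda^{-1}(K\Lambda)^{-\ell}\mathbb Z$, so $Z'$ lies in the grid required by (12) at level $\ell+1$.

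On each open interval, $\Psi_{\ell+1}(a,\cdot)$ is polynomial of degree at most $D$. By Fubini's theorem and Lemma 4.1,

$$
\Psi_\ell(a)=\int_0^1\Psi_{\ell+1}(a,w)\,dw
$$

is a nonnegative combination of the vectors $\Psi_{\ell+1}(a,w)$ with $(a,w)\in Z'$. By (13), the system

$$
\sum_{a'\in Z'}\nu(a')\Psi_{\ell+1}(a')=\Psi_0,\qquad\nu\ge0,
$$

is therefore feasible. It has $d$ equations. Compute a basic feasible solution $\nu_{\ell+1}$, and let $Z_{\ell+1}$ be its support.

By (12), all points have length bounded by one polynomial, independent of $\ell$. The system depends on these points but not on the previous weights. Proposition 3.3 thus constructs it in polynomial time, uniformly in $\ell$.

Finally, give $a\in Z_P$ the probability $\nu_P(a)\rho(a)$. Since $\Psi_P=\rho\Phi$, equation (13) is the required identity. Its first coordinate shows that the probabilities sum to one. ∎

### 4.2. Several stages

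*Proof of Theorem 1.3.* We proceed backwards. Suppose that $V_{t+1}$ is a proper polyhedral convex function, with known epigraph

$$
\{(z_t,\theta)\in\mathbb R^{k+1}\mid E(z_t,\theta)\le\gamma\}.
$$

For $t=T$, this is the inequality $\theta\ge0$.

*Step 1: quantizing stage $t$.* Add to (3) a block $(\theta^+,\theta^-)\in\mathbb R_+^2$ with cost $\theta=\theta^+-\theta^-$. Use $(z_t,\theta)$ as the aggregate, and replace $V_{t+1}$ by its epigraph constraints. This gives a problem (7) of width $k+1$. The new block is a cone, so $M$ does not increase.

Let $\omega$ label the value of $(\mathbf A_t,\mathbf B_t,\mathbf b_t)$. For an incoming state $z$, the right-hand side is

$$
h_\omega(z)=(b_\omega-B_\omega z,\ \gamma).
$$

Theorem 4.2 gives a finitely supported seed $\check{\mathbf u}_t$, which does not depend on $z$.

By (11), $Q_t(z)$ is bounded on the set of seeds where it is finite. By (A) and Corollary 2.4, $V_t(z)$ is therefore finite exactly when the stage problem is finite at every value of $\check{\mathbf u}_t$. The existence of such a $z$ is decided by one joint linear feasibility problem and a boundedness test for each scenario.

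If there is no such $z$, then $V_t\equiv+\infty$ and the MSLP is infeasible. Otherwise, Corollary 2.4 shows that $\check{\mathbf u}_t$ gives exactly the function $V_t$. In particular, $V_t$ is a finite positive combination of value functions of linear programs, and it is proper, polyhedral and convex.

*Step 2: computing the epigraph for $t\ge3$.* Here $z\in\mathbb R^k$. Substitute $h_\omega(z)$ in (10) and (11), and take expectations using the known vector $\mathbb E\Phi$. By Lemma 3.1, we obtain in polynomial time an arrangement such that, on each cell, $V_t$ is either $+\infty$ or a known affine function $\alpha$.

Add the functions $\theta-\alpha(z)$ to this arrangement. The polyhedron $\Pi=\operatorname{epi}V_t$ is then a known union of cells of an arrangement in $\mathbb R^{k+1}$. We claim that $\Pi$ is the intersection of the closed half-spaces of this arrangement that contain it.

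A cell contained in $\Pi$ is relatively open and convex, so it lies in every face of $\Pi$ that it meets. Each face is therefore a union of cells and contains a cell of its own dimension. Hence its affine hull is an intersection of hyperplanes of the arrangement. This supplies equations for $\operatorname{aff}\Pi$. It also supplies, for each facet, a hyperplane that contains the facet but not $\Pi$, and thus defines that facet. The claim follows, and the half-spaces are read off from the signs of the cells.

*Step 3: the first stage.* Each backward step takes polynomial time and increases the description length polynomially. There are $T-1$ steps, and $T$ is fixed.

It remains to minimize $c_1^\top x_1+V_2(x_1)$ subject to $A_1x_1\le b_1$. With one copy of the second-stage variables for each value of $\check{\mathbf u}_2$, this is a linear program of polynomial length. ∎

*Proof of Theorem 1.1.* For $t\ge2$, let the rows of $W_t$ be a basis of the space spanned by the rows of $A_t$ and $B_{t+1}$, with $B_{T+1}=0$. There are at most $2r$ of them. Both $A_tx_t$ and $B_{t+1}x_t$ are linear functions of $z_t=W_tx_t$.

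Make each variable a block with $Y_{tj}=\mathbb R_+$, and let the common seed select $\mathbf b_t$. A one-dimensional elementary law is generated by two seed coordinates, one of which selects the mixture component. The problem has width $\max(2r,2)$ and $M=1$, so Theorem 1.3 applies. ∎

### 4.3. Other distributions

Continuous right-hand sides can make $V_2$ nonpolyhedral, in which case no exact quantization exists. Exact evaluation remains possible.

**Proposition 4.3.** *Under the hypotheses of Theorem 1.3, allow $(\mathbf B_2,\mathbf b_2)$ to be piecewise affine in the common seed. For rational $x_1$, the value $V_2(x_1)\in\mathbb Q\cup\{+\infty\}$ is computable in time polynomial in $L$, $M$ and the length of $x_1$.*

*Proof.* Compute the epigraph of $V_3$ as above. If it is empty, then $V_2\equiv+\infty$. Otherwise write stage 2 in the form (7), with $\omega$ labelling the value of $\mathbf A_2$.

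Now $h$ is piecewise affine in $u_0$, and so are $\pi_\beta(h-G_\omega s)$ and $y_\beta(h-G_\omega s)$. Absorb these functions into the factor $\chi_\beta$. After multiplication by $\rho$, each term of (10) and (11) is a sum of coefficients of star functions. Proposition 3.3 computes their integrals, which determine $V_2(x_1)$ by (A). ∎

The evaluation problem in [1, Theorem 12] is the case in which $T=2$, every block is $\mathbb R_+$, and all random data depend on the common seed alone.

**Corollary 4.4 (Gaussian and exponential costs).** *Fix $T$ and $k$. In a problem of width $k$, add to each cost $\mathbf c_{tj}$ a term $\boldsymbol\Gamma_{tj}(\mathbf g_{t0},\mathbf g_{tj})$. Here $\boldsymbol\Gamma_{tj}$ is a $k\times2k$ matrix, piecewise constant in $(u_{t0},u_{tj})$. The coordinates of the vectors $\mathbf g_{tj}\in\mathbb R^k$ are standard Gaussian or standard exponential, independent of each other and of the seeds.*

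*Suppose that the optimal value is finite. Suppose also that the constraints of every stage $t\ge2$ imply $\sum_j\|y_j\|_1\le U$ for all incoming states, where $U\ge1$ is a given integer. Then, for $0<\varepsilon<1$, an $\varepsilon$-optimal first-stage decision and the optimal value within $\varepsilon$ are computable in time polynomial in $L+M+\log U+\log(1/\varepsilon)$.*

*Proof.* For an integer $m\ge1$, let $p$ be the Taylor polynomial of $e^{-x}$ at $0$ of even degree $10m^2$. Taylor's formula gives $0\le p(x)-e^{-x}\le2^{-m^2}$ on $[0,m^2]$.

Replace the exponential density by the normalization of $p(x)$ on $[0,m]$. Replace the Gaussian density by the normalization of $p(x^2/2)$ on $[-m,m]$. The new densities have rational coefficients. By the Taylor bound and the tail bounds, each old density $\varrho$ and its replacement $\tilde\varrho$ satisfy $\int|x|\,|\varrho-\tilde\varrho|\,dx=2^{-\Omega(m)}$. The two variables can therefore be coupled with expected distance $2^{-\Omega(m)}$.

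After rescaling, the new variables become seed coordinates. We obtain a problem of width $2k$ with the same constraints and the same $M$. It satisfies (A), since its costs and its decisions after the first stage are bounded. For a suitable $m=O(L+\log U+\log(1/\varepsilon))$, the coupled costs satisfy

$$
\mathbb E\|\mathbf c_t-\tilde{\mathbf c}_t\|_\infty\le\frac{\varepsilon}{2TU}.
$$

By backward induction, $V_t$ and $\tilde V_t$ have the same domain and differ on it by at most $(T-t+1)\varepsilon/(2T)$. The first-stage objectives thus differ by at most $\varepsilon/2$. Solving the new problem by Theorem 1.3 gives the result. ∎

## 5. Lower bounds

### 5.1. Conditional means and long horizons

**Proposition 5.1.** *In the running example (2), every finite measurable partition of the cost space whose conditional means give an exact quantization has at least $N!$ parts.*

*Proof.* Let $Q(x,c)$ be the minimum in (2). Take a part $C$ of positive probability, an integer $1\le x<N$, and a solution $y$ that is optimal for the cost $\mathbb E[\mathbf c\mid C]$. Then

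$$
Q\big(x,\mathbb E[\mathbf c\mid C]\big)=\mathbb E[\mathbf c^\top y\mid C]\ge\mathbb E[Q(x,\mathbf c)\mid C].
$$

Exactness forces equality on every part, so $y$ is optimal for almost every $c\in C$. If $c$ has distinct entries, the only optimal solution is the indicator of its $x$ smallest entries. Letting $x$ vary shows that the order of the entries is almost surely constant on $C$. All $N!$ orders have positive probability. ∎

Conditional means on parts with different orders are distinct, so the quantization also has at least $N!$ scenarios.

**Proposition 5.2.** *There are problems of width $2$, with $M=1$ and length polynomial in $T$, whose optimal value has reduced denominator $2^{2^{T-1}-1}$.*

*Proof.* We use the Cayley–Moser selling problem [16]. One unit is available after the first stage. At each later stage, the stock is split into a part that is kept and a part that is sold at a price uniform on $[0,1]$. Each stage has the single block $\mathbb R_+^2$.

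With $n$ selling stages, the optimal revenue satisfies $v_1=1/2$ and $v_{n+1}=(1+v_n^2)/2$. If $v_n=a/2^e$ with $a$ odd and $e\ge1$, then $v_{n+1}=(2^{2e}+a^2)/2^{2e+1}$ has an odd numerator. The reduced denominator of $v_n$ is therefore $2^{2^n-1}$. ∎

Thus no algorithm can write the exact value as a fraction in time polynomial in $T$.

### 5.2. A dichotomy for the recourse matrix

A class $\mathcal W$ of rational matrices is *minor-closed* if it is closed under:

- invertible row operations and removal of zero rows;
- permutation, deletion and nonzero rational scaling of columns;
- contraction, that is, removal of a unit column together with the row containing its $1$.

Row reduction and column permutation put any matrix $W$ in the form $(\mathrm{Id}\mid R)$. Consider the bipartite graph on the rows and columns of $R$ whose edges are the nonzero entries. Its components correspond to the connected components of the column matroid of $W$, and do not depend on the chosen reduction [17]. The *component rank* of $W$ is the largest number of rows in a component.

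Let $\mathrm{2SLP}(\mathcal W)$ be the problem of computing, under (A),

$$
\min_{A_1x\le b_1}\ c_1^\top x+\mathbb E\min\{\mathbf c^\top y\mid Wy=b-Bx,\ y\ge0\},\qquad W\in\mathcal W.
$$

Only $\mathbf c$ is random, and its entries are independent with one-dimensional elementary laws.

**Theorem 5.3 (Dichotomy).** *Let $\mathcal W$ be minor-closed. If the component rank is bounded on $\mathcal W$, then $\mathrm{2SLP}(\mathcal W)$ is solvable exactly in polynomial time. Otherwise it is ♯P-hard under Turing reductions, even when each cost takes at most two values.*

The proof uses the matrices

$$
\mathsf C_n=(\mathrm{Id}_n\mid\mathbf 1),\qquad
\mathsf K_n=\left(\mathrm{Id}_{n+1}\ \middle|\ \begin{matrix}\mathrm{Id}_n\\ \mathbf 1^\top\end{matrix}\right).
$$

The next lemma is an elementary statement in the spirit of the theory of unavoidable matroid minors [4].

**Lemma 5.4.** *Let $n\ge2$. From any matrix of component rank at least $(2n^2)^{2n+1}$, the operations above produce $\mathsf C_n$ or $\mathsf K_n$.*

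*Proof.* From $(\mathrm{Id}\mid R)$ we can obtain both $(\mathrm{Id}\mid R')$ and $R'$, for any submatrix $R'$ of $R$. We can also rescale the rows and columns of $R$. We may thus assume that its graph is connected and has at least $(2n^2)^{2n+1}$ rows.

If a column has at least $n$ nonzero entries, keep it and $n$ of the corresponding rows. Rescaling gives $\mathsf C_n$.

If two vertices are at distance $2n+1$, a shortest path between them contains an induced path with $n+1$ columns and $n$ rows. The corresponding bidiagonal submatrix has rank $n$, and its kernel is spanned by a vector without zero entries. After column scaling it has the same kernel as $\mathsf C_n$, so it is row-equivalent to $\mathsf C_n$.

In the remaining case, every column has degree less than $n$, and the diameter is at most $2n$. Take a breadth-first search tree rooted at a row, and remove the columns that have no child. The tree still contains all rows and has depth at most $2n$. Some vertex therefore has at least $2n^2$ children, and this vertex must be a row $r_0$. Choose $2n^2$ of its children $e_i$, and a child $r_i$ of each $e_i$.

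Say that distinct indices $i,i'$ *conflict* if $e_i$ is adjacent to $r_{i'}$ or $e_{i'}$ is adjacent to $r_i$. Any $p\ge1$ indices span fewer than $np$ conflicts, so one of them has fewer than $2n$ conflicts with the others. The conflict graph is therefore $2n$-colourable and has an independent set of size $n$.

Keep the columns $e_i$ and rows $r_i$ of this set, together with $r_0$. Scale the columns so that row $r_0$ consists of ones, and then scale the other rows. This gives $\mathsf K_n$. ∎

*Proof of Theorem 5.3.* Suppose that the component rank is bounded. The constraints are deterministic, so feasibility is tested by linear programming. Row reduction splits the recourse problem into separate problems of bounded rank, and zero rows become constraints on $x$. If the problem is feasible, (A) excludes recession directions of negative cost almost surely, so each component satisfies (A). Quantize each component by Theorem 1.1. The expected recourse cost is the sum of the expected costs of the components, so we obtain an equivalent linear program of polynomial length.

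Suppose now that the component rank is unbounded. By Lemma 5.4, $\mathcal W$ contains infinitely many of the $\mathsf C_n$ or infinitely many of the $\mathsf K_n$. Being minor-closed, it contains one of these families entirely.

Let $a_1,\dots,a_n$ and $b$ be positive integers, and let $\boldsymbol\sigma_1,\dots,\boldsymbol\sigma_n$ be independent and uniform on $\{0,1\}$. Put

$$
\psi(b)=\mathbb E\min\Big(\sum_ja_j\boldsymbol\sigma_j,\ b\Big).
$$

With $\mathsf C_n$, take the constraints $y_j+y_0=1$ and the objective $by_0+\sum_ja_j\boldsymbol\sigma_jy_j$. The expected optimal value is $\psi(b)$.

With $\mathsf K_n$, take the constraints $s_j+y_j=a_j$ and $s_0+\sum_jy_j=b$, and the objective $-\sum_j\boldsymbol\sigma_jy_j$. The expected optimal value is $-\psi(b)$.

In either case, two instances with a trivial first stage give

$$
\psi(b+1)-\psi(b)=\mathbb P\Big[\sum_ja_j\boldsymbol\sigma_j>b\Big].
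$$

This determines the number of $0/1$ solutions of $\sum_ja_j\sigma_j\le b$, and counting these solutions is ♯P-hard (see [5]). ∎

The instance built on $\mathsf K_n$ is also a problem of width $1$, with blocks $[0,a_j]$ and $M\le2^n$. Unless $\mathrm{FP}=\sharp\mathrm P$, one therefore cannot replace $M$ by $\log M$ in Theorem 1.3, even for $T=2$ and $k=1$.

## 6. Conclusion and perspectives

For a fixed horizon and independent elementary costs, exact quantization takes polynomial time as soon as the constraint matrices have bounded rank, whatever the number of decisions and random coefficients. For two-stage problems in standard form over a minor-closed class of matrices, bounded component rank is exactly the condition for tractability, unless $\mathrm{FP}=\sharp\mathrm P$.

We have not optimized the degrees of the polynomial bounds, and their best dependence on $k$ and $T$ remains to be determined. Another question is which dependence structures between blocks, beyond a common factor of bounded dimension, keep the moments of Section 2 computable.
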